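# Specification Lengths for Pre-Trained Model Reusability Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reusability evaluation (MRE) often sc{}ores a model on a task from two specifications that are produced separately. We ask how many bits these need in order to predict, within error $\epsilon$ on every admissible pair, the loss of a linear head re-trained on $d$ frozen features. Shared randomness is allowed, and all parameters except $d$ are fixed.

For least-squares heads, we assume bounded leverage, bounded fourth moments of the predictions during re-training, and a task input density within a factor $1\pm\rho$ of a public reference, with $\rho\le1/2$. For each integer $k\ge2$, we determine all achievable pairs of length exponents when $3\rho^{k-1}\le\epsilon\le c^k\rho^{k-2}$, where $c$ is an absolute constant. For even $k$, the optimal lengths are $d^{2-2/k+o(1)}$ for the model and $d^{1-1/k+o(1)}$ for the task. For odd $k$, the two lengths obey an exact trade-off. Under any fixed nonzero shift, the model exponent therefore tends to two as $\epsilon\to0$, whereas it is at most one without shift. For norm-bounded logistic heads, it tends to two even without shift.

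## 1 Introduction

A large model zoo is useful only if a good model can be found without re-training every candidate. The learnware paradigm [Zhou and Tan, 2022] proposes to attach a short *specification* to each model for this purpose. Ding et al. [2022] build an MRE function in this way. One module encodes the model, a second encodes the task, and a metric module compares the two outputs. Their analysis holds the encoders fixed and studies how well the metric module can be learned.

This leaves a prior question open: *do short encodings with enough information exist?* If they do not, no amount of training can produce an accurate MRE function. We study this question for head re-training, the transfer strategy in their classification experiments.

There is a direct solution. Fix about $d$ public inputs, let the model report its $d$ features on each, and let the task report its weights and labels. This takes about $d^2$ and $d$ bits, and amounts to re-training on a benchmark. We find how much can be saved.

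**Problem formulation.** We allow arbitrary encoders and an arbitrary metric module, and count the bits in each specification separately.

**Theoretical analysis.** For least-squares heads on regular task-model pairs (Section 2.1), we determine the achievable exponents in a sequence of accuracy windows. Under any fixed nonzero covariate shift, the exponents of the direct solution become optimal as the error tends to zero. For norm-bounded logistic heads this happens without shift. The main technical result is a superlinear lower bound on the model side, valid for every encoder.

**Algorithm design.** A specification made of blocks of the model's kernel matrix attains the least-squares bounds in those windows.

## 2 Problem Setup

### 2.1 MRE for Head Re-Training

Let $\mathcal X=[0,1]$, with uniform reference measure $\nu$. Any atomless standard probability space would serve equally well. A *model* is a feature map $h:\mathcal X\to\mathbb R^{d'}$ with $d'\le d$. We assume $\mathbb E_\nu[hh^\top]=I$, since whitening does not change the set of linear predictors.

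A *task* is a distribution $\mu$ on $\mathcal X\times\{\pm1\}$ whose input density with respect to $\nu$ is $1+\delta(x)$, where $|\delta|\le\rho\le1/2$. We call $\rho$ the *shift*. The ground-truth MRE score is
$$v^*(\mu,h)=\min_w\mathbb E_\mu(\langle w,h(x)\rangle-y)^2 .$$
Put $g(x)=(1+\delta(x))\mathbb E_\mu[y\mid x]$, $\mathbf m=\mathbb E_\nu[gh]$ and $\Delta=\mathbb E_\nu[\delta hh^\top]$. Then
$$v^*=1-\mathbf m^\top(I+\Delta)^{-1}\mathbf m,\qquad \|\mathbf m\|^2\le5/4,\qquad\|\Delta\|\le\rho. \tag{1}$$

Gradient descent on the head, started at zero with step size $1/2$, has iterates $w_t=\sum_{j<t}(-\Delta)^j\mathbf m$. Fix a constant $B\ge2^{10}$. The pair $(\mu,h)$ is *regular* if

1. $\|h(x)\|^2\le Bd$ for all $x$ (bounded leverage);
2. $\mathbb E_\nu\langle w_t,h\rangle^4\le B$ for all $t$.

The second condition holds for all tasks under the usual moment assumption $\mathbb E_\nu\langle w,h\rangle^4\le(B/25)\|w\|^4$.

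### 2.2 Specification Schemes

An *$(a,b)$-scheme* has three parts, which share a random seed:

- a model encoder, which maps $h$ to $Y_h\in\{0,1\}^a$;
- a task encoder, which maps $\mu$ to $Y_\mu\in\{0,1\}^b$;
- a metric module, which maps $(Y_h,Y_\mu)$ to a score $\hat v\in[0,1]$.

There is no computational restriction. For $\epsilon>0$, the scheme is *$\epsilon$-accurate* if $\mathbb E|\hat v-v^*|\le\epsilon$ for every regular pair.

Let $\mathcal R(\rho,\epsilon)$ be the set of $(\alpha,\beta)\in[0,\infty)^2$ for which $\epsilon$-accurate schemes exist with $a\le d^{\alpha+o(1)}$ and $b\le d^{\beta+o(1)}$ as $d\to\infty$.

For logistic heads, fix $R\ge3$ and set
$$v^*_{\log}(\mu,h)=\min_{\|w\|\le R}\mathbb E_\mu\log\big(1+e^{-y\langle w,h(x)\rangle}\big).$$
Define $\mathcal R_{\log}(\epsilon)$ in the same way. Here accuracy is required for all tasks with $\rho=0$ and all models with bounded leverage.

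## 3 Theoretical Analysis

For an integer $k\ge2$, let $r=\lfloor k/2\rfloor$ and
$$\mathcal R_k=\big\{(\alpha,\beta):\ \beta\ge1-1/k,\ \ r\alpha+(k-2r)\min\{\beta,1\}\ge k-1\big\}.$$
The first four regions are as follows.

| $k$ | Model exponent | Task exponent | Joint constraint |
|---|---|---|---|
| 2 | $\alpha\ge1$ | $\beta\ge1/2$ | none |
| 3 | $\alpha\ge1$ | $\beta\ge2/3$ | $\alpha+\beta\ge2$ |
| 4 | $\alpha\ge3/2$ | $\beta\ge3/4$ | none |
| 5 | $\alpha\ge3/2$ | $\beta\ge4/5$ | $2\alpha+\beta\ge4$ |

We now state the main theorem. All proofs are in the appendix.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge2$, $0\le\rho\le1/2$ and $\epsilon>0$, with the convention $\rho^0=1$.*

*(a) If $\epsilon\ge3\rho^{k-1}$, then $\mathcal R(\rho,\epsilon)\supseteq\mathcal R_k$.*

*(b) If $\epsilon\le c^k\rho^{k-2}$, then $\mathcal R(\rho,\epsilon)\subseteq\mathcal R_k$.*

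*In particular, $\mathcal R(\rho,\epsilon)=\mathcal R_k$ when both conditions hold.*

For $\rho>0$, the $k$-th window is nonempty when $\rho\le c^k/3$. The next statement also covers accuracies outside the windows.

**Corollary 3.2.** *Let $0<\rho\le1/2$ and $\epsilon=\rho^\gamma$.*

*(a) If $\gamma>0$ is not an integer, then $\mathcal R(\rho,\epsilon)=\mathcal R_{\lceil\gamma\rceil+1}$ for all sufficiently small $\rho$.*

*(b) For every such $\rho$ and every $\gamma\ge1$, the infimum of achievable $\alpha$ is $2-\Theta(1/\gamma)$, and that of $\beta$ is $1-\Theta(1/\gamma)$. The implied constants are absolute.*

**Theorem 3.3.** *For every $\epsilon>0$, we have $(2,1)\in\mathcal R_{\log}(\epsilon)$. There is $c_R>0$ such that $\mathcal R_{\log}(\epsilon)\subseteq\mathcal R_k$ whenever $k\ge4$ is even and $\epsilon\le c_R^k$.*

These results have three consequences.

First, short specifications are fragile. With squared loss and no shift, about $d$ and $\sqrt d$ bits suffice at every fixed accuracy. A fixed nonzero shift, or a change to the logistic loss, forces $d^{2-O(1/\log(1/\epsilon))}$ bits on the model side.

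Second, the two specifications sometimes compete. At $k=3$, either one can attain its own optimum, but they cannot do so together.

Third, the obstruction does not depend on the architecture or on the amount of target data. The task encoder is given $\mu$ itself. The bounds also apply to the dimension of learned embeddings stored with $d^{o(1)}$ bits per coordinate.

The proof embeds a product of random orthogonal matrices and diagonal sign matrices in the score. The model holds the orthogonal matrices and the task holds the signs. The key fact is that $a$ bits about a random $n\times n$ rotation reveal only $O(1+a/n)$ bits, in Rényi divergence, about its noisy action on a random vector. We convert this into a moment inequality that multiplies along the product, even when the encoder mixes all of its matrices.

## 4 Specification Method

The method estimates the terms $\tau_j=\mathbf m^\top\Delta^{j-2}\mathbf m$ in the Neumann series of (1). For independent $X_i\sim\nu$, we have $\tau_j=\mathbb EF_j(X_1,\dots,X_j)$, where
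$$F_j=g(X_1)\,g(X_j)\prod_{1<i<j}\delta(X_i)\prod_{i<j}\langle h(X_i),h(X_{i+1})\rangle .$$
Each factor is known to one of the encoders.

> **Algorithm 1: Kernel-block specifications**
>
> 1. **Given:** an order $k$ and sizes $N_1,\dots,N_k$.
> 2. **Anchor sampling:** use the shared seed to draw independent samples $\mathcal S_i\sim\nu^{N_i}$.
> 3. **Model specification:** report $\langle h(x),h(x')\rangle$ for $x\in\mathcal S_i$, $x'\in\mathcal S_{i+1}$ and $i<k$, to precision $d^{-2k}$.
> 4. **Task specification:** report $g$ and $\delta$ at all anchors, to the same precision.
> 5. **Scoring:** let $\hat\tau_j$ be the average of $F_j$ over $\mathcal S_1\times\dots\times\mathcal S_j$. Output $1-\sum_{j=2}^k(-1)^j\hat\tau_j$, clipped to $[0,1]$.

Up to logarithms, the lengths are $\sum_iN_iN_{i+1}$ and $\sum_iN_i$. For sizes of order at most $d$, a product $\prod_iN_i$ of order $d^{k-1}$ suffices (Section B). When $k$ is odd, enlarging the odd-numbered samples and shrinking the others shortens the model specification. This produces the trade-off.

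## 5 Related Work

**MRE and specifications.** LEEP [Nguyen et al., 2020] and LogME [You et al., 2021] run each candidate model on the target data. Separately computed task and model representations appear in Achille et al. [2019], Wu et al. [2020] and Ding et al. [2022]. Our results concern how much information such representations must carry.

**Estimating learnability.** Kong and Valiant [2018] estimate the optimal squared loss from fewer samples than the dimension. They use polynomial approximation and chain-shaped U-statistics, which also appear in Robins et al. [2008]. Algorithm 1 adapts those estimators. Sample lower bounds do not imply Theorem 3.1, because an encoder may compute any function of its input.

**Communication and sketching.** The case $k=2$ is essentially the vector-in-subspace problem [Raz, 1999]. Its exponents follow from known ideas: indexing [Kremer et al., 1999] and the hypercontractive method of Gavinsky et al. [2007]. Exponents of the form $2-\Theta(1/k)$ are known for *linear* sketches of Schatten norms [Li and Woodruff, 2016]. To our knowledge, the superlinear bound for arbitrary model encoders and the joint constraint for odd $k$ are new.

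**Forrelation.** The matrix product in our proof is the $k$-fold Forrelation of Aaronson and Ambainis [2015], in the random-rotation form of Tal [2020]. The sign-of-Gaussian construction and Lemma A.5 follow Tal. Bansal and Sinha [2021] and Sherstov et al. [2021] proved the exponent $1-1/k$ for query complexity, and our task-side bound is a one-way analogue. In those works the matrices are public. Here they are the object being compressed. Our use of Schatten norms follows Ben-Aroya et al. [2008]. Other hypercontractive inequalities on $SO(n)$ appear in Ellis et al. [2024].

## 6 Limitations and Future Work

**Transitions between windows.** We do not locate the exact accuracies at which the region changes. Outside the windows, Corollary 3.2 determines $2-\alpha$ and $1-\beta$ only up to constant factors. For logistic heads, the bounds meet only as $\epsilon\to0$.

**Restricted environments.** The lower bounds concern schemes that are accurate on every admissible pair. They use a distribution in which the model is correlated with the task. Shorter specifications may exist for average error under independent task and model environments, as in Ding et al. [2022], or for narrower classes such as Gaussian features.

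**Access to the task.** Algorithm 1 uses the values of $\delta$ and $g$ at the anchors. We count the bits needed to report them, and do not count the data needed to obtain them.

## A Theoretical Results

Throughout, $n$ is large, and $C$ denotes an absolute constant whose value may change. For a sign vector $z$, write $z^S=\prod_{p\in S}z_p$. The symbol $\odot$ denotes the coordinatewise product.

### A.1 The Underlying Communication Theorem

Given $U\in O(n)$, let $(u,v)$ be jointly Gaussian with $u,v\sim N(0,I_n)$ and $\mathbb E[vu^\top]=U/2$. Each of $u$ and $v$, taken alone, is independent of $U$. Define
$$\psi_U(S,T)=\mathbb E[\operatorname{sgn}(u)^S\operatorname{sgn}(v)^T\mid U].$$

Draw independent Haar matrices $U_1,\dots,U_{k-1}\in O(n)$, with conditionally independent pairs $(u_i,v_i)$ as above. Let $\eta_1,\dots,\eta_k\in\{\pm1\}^n$ have independent entries of mean $\theta$. For $\sigma\in\{\pm1\}$, set
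$$z_1=\eta_1\odot\operatorname{sgn}u_1,\qquad z_i=\eta_i\odot\operatorname{sgn}v_{i-1}\odot\operatorname{sgn}u_i\quad(1<i<k),\qquad z_k=\sigma\,\eta_k\odot\operatorname{sgn}v_{k-1}.$$
Let $\mathbb P_\sigma$ be the joint law of $\mathbf U=(U_i)$ and $z=(z_i)$.

**Theorem A.1.** *There is an absolute $\theta\in(0,1/4]$ with the following property. Fix integers $k\ge2$ and $0\le r\le k/2$ with $q:=k-r\ge2$. Let $Y_h$ be a function of $\mathbf U$, and let $Y_\mu$ be a function of $z$. If $r\ge1$, suppose $Y_h$ takes at most $2^a$ values. If $r<k/2$, suppose $Y_\mu$ takes at most $2^b$ values, with $b\ge1$.*

*Put $s_j=1+a/n$ for $j\le r$, put $s_j=b$ for $r<j\le q$, and let $\Lambda=\log^9n$. If*
$$\max_js_j\le n/\Lambda\qquad\text{and}\qquad\prod_js_j\le n^{q-1}/\Lambda^q, \tag{2}$$
*then the laws of $(Y_h,Y_\mu)$ under $\mathbb P_+$ and $\mathbb P_-$ have total variation distance $o(1)$, uniformly over the two functions.*

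### A.2 Proof of Theorem A.1

We use three published inequalities.

**(F1)** [O'Donnell, 2014, Chapter 9]. A polynomial $P$ of degree at most $m$ in independent uniform signs satisfies $\|P\|_p\le p^{m/2}\|P\|_2$ for $p\ge2$.

**(F2)** [Meckes, 2019, Chapter 5]. Give $SO(n)$ its Haar measure and the geodesic distance induced by the Frobenius norm. Every 1-Lipschitz $G$ satisfies $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{C\lambda^2/n}$ for all real $\lambda$.

**(F3)** [Ball et al., 1994]. For $p\ge2$, the Schatten norm satisfies $\frac12(\|X+Y\|_{S_p}^2+\|X-Y\|_{S_p}^2)\le\|X\|_{S_p}^2+(p-1)\|Y\|_{S_p}^2$. Applying this one sign at a time gives, for matrices $V_T$ and uniform signs $e$,
$$\mathbb E_e\Big\|\sum_Te^TV_T\Big\|_{S_p}^2\le\sum_Tp^{|T|}\|V_T\|_{S_p}^2 .$$

The following key lemma bounds what a condition on $U$ reveals about $(u,v)$.

**Lemma A.2.** *Let $A\subseteq SO(n)$ have Haar measure $e^{-a}$, and let $U$ be uniform on $A$. The density $f_A$ of $(u,v)$ with respect to the standard Gaussian measure on $\mathbb R^{2n}$ satisfies $\|f_A\|_2^2\le e^{C_0(1+a/n)}$, for an absolute $C_0\ge1$.*

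*Proof.* Let $K_U$ be the density for fixed $U$. By Mehler's formula, the operator with kernel $K_U$ acts on the $j$-th Gaussian chaos as the $j$-th symmetric power of $U/2$. Hence, with $W=U^\top U'$,
$$\langle K_U,K_{U'}\rangle=\sum_{j\ge0}4^{-j}\operatorname{tr}\operatorname{Sym}^j(W)=\det(I-W/4)^{-1}=e^{\Gamma(U,U')},\qquad\Gamma=\sum_{j\ge1}\frac{\operatorname{tr}W^j}{j4^j}.$$
Note that $|\Gamma|\le n/2$. Set $\Theta(U')=\log\mathbb E[e^{\Gamma(U,U')}\mid U\in A]$ and $s=1+a/n$.

We first bound the gradient of $\Theta$. Let $J$ be antisymmetric with $\|J\|_F=1$. The derivative of $\Gamma(U,U'e^{tJ})$ at $t=0$ is
$$G(U)=\sum_{j\ge1}4^{-j}\operatorname{tr}(W^jJ).$$
This function is 1-Lipschitz in $U$, because $\sum_jj4^{-j}<1$. Its Haar mean is zero, because $W^j$ and its transpose have the same law.

The corresponding derivative of $\Theta$ is the mean of $G$ under the probability measure proportional to $\mathbf 1_Ae^{\Gamma}$. That measure has density at most $e^{a+n}$ with respect to Haar measure. By Jensen's inequality and (F2), this mean is at most
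$$\inf_{\lambda>0}\big((a+n)/\lambda+C\lambda/n\big)\le C\sqrt s .$$
Thus $\Theta$ is $C\sqrt s$-Lipschitz.

The $SO(n)$-invariant polynomials are spanned by the powers of $\|u\|^2$. For Haar $U'$, it follows that $\mathbb Ee^{\Theta}=\sum_{j\ge0}16^{-j}$, and so $\mathbb E\Theta\le1$. A second application of (F2) gives
$$\|f_A\|_2^2=\mathbb E[e^\Theta\mid U'\in A]\le\big(e^a\,\mathbb Ee^{n\Theta}\big)^{1/n}\le\exp(a/n+1+Cs).\qquad\square$$

We next turn this into a moment bound. The bound depends on the size of only one of the two index sets.

**Lemma A.3.** *Let $m\ge1$. Suppose the array $(\lambda_{S,T})$ is supported on $\{|T|=m\}$, or is supported on $\{|S|=m\}$. For Haar $U\in O(n)$ and $p\ge2$,*
$$\Big\|\sum_{S,T}\lambda_{S,T}\psi_U(S,T)\Big\|_p\le\big(C_1(1+p/n)\big)^{m/2}\|\lambda\|_2,$$
*where $C_1\ge1$ is absolute.*

*Proof.* Transposing $U$ exchanges the two cases, so assume $|T|=m$. Negating a column of $U$ only changes signs in the array, so it suffices to treat $SO(n)$. Normalize $\|\lambda\|_2=1$. Put
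$$F(u,v)=\sum\lambda_{S,T}\operatorname{sgn}(u)^S\operatorname{sgn}(v)^T,\qquad G(U)=\mathbb E[F\mid U].$$

Fix an event $A$ of positive measure. Let $t=2C_0(1+p/n)$, with conjugate exponent $t'$. For each $u$, the function $f_A(u,\cdot)$ is a probability density, because $u$ is independent of $U$. Interpolation gives $\|f_A(u,\cdot)\|_{t'}\le\|f_A(u,\cdot)\|_2^{2/t}$.

Apply Hölder's inequality and (F1) in $v$, and then Cauchy–Schwarz and Jensen in $u$. With Lemma A.2, this gives
$$|\mathbb E[G\mid A]|\le t^{m/2}\,\mathbb E_u\big[\|F(u,\cdot)\|_2\|f_A(u,\cdot)\|_2^{2/t}\big]\le t^{m/2}\|f_A\|_2^{2/t}\le K\Pr(A)^{-1/(2p)},$$
where $K=2t^{m/2}$. Taking $A=\{\pm G>\tau\}$ yields $\Pr(|G|>\tau)\le2(K/\tau)^{2p}$. Integration gives $\mathbb E|G|^p\le3K^p$. $\square$

Call a random vector $\Psi$ *$(p,K)$-bounded* if $\|\langle\lambda,\Psi\rangle\|_p\le K\|\lambda\|_2$ for all $\lambda$.

**Lemma A.4.** *Let $p\ge2$.*

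*(i) The tensor product of independent $(p,K)$-bounded and $(p,K')$-bounded vectors is $(p,KK')$-bounded.*

*(ii) If $\Psi$ is $(p,K)$-bounded and $Y$ takes at most $2^a$ values, then $\mathbb E\|\mathbb E[\Psi\mid Y]\|^2\le K^24^{a/p}$.*

*Proof.* For (i), conditioning on the second vector and using Minkowski's inequality in $L_{p/2}$ gives
$$\Big\|\sum_{i,j}\lambda_{ij}\Psi_i\Psi'_j\Big\|_p\le K\Big\|\Big(\sum_i\langle\lambda_{i\cdot},\Psi'\rangle^2\Big)^{1/2}\Big\|_p\le KK'\|\lambda\|_2 .$$
For (ii), Hölder's inequality gives $\|\mathbb E[\Psi\mid Y=y]\|\le K\Pr(Y=y)^{-1/p}$. By concavity, $\sum_y\Pr(Y=y)^{1-2/p}\le2^{2a/p}$. $\square$

**Lemma A.5** (after Tal [2020]). *With probability $1-o(1)$, a Haar matrix $U$ satisfies*
$$|\psi_U(S,T)|\le(CM\log n/n)^{M/2},\qquad M=\max\{|S|,|T|\},$$
*for all nonempty $S$ and $T$.*

*Proof.* The function $\operatorname{sgn}(u)^S$ has unit norm and no Hermite component of degree below $|S|$. The same holds for $T$. Mehler's formula therefore gives $|\psi_U(S,T)|\le\|U_{T,S}\|^M$, where $U_{T,S}$ is the corresponding submatrix.

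For fixed unit vectors, $\Pr(|y^\top Uy'|>\tau)\le2e^{-n\tau^2/2}$. For each $M$ there are at most $n^{2M}$ pairs $(S,T)$. Each has a pair of $1/4$-nets with at most $9^{2M}$ pairs of points. A union bound gives $\|U_{T,S}\|\le C\sqrt{M\log n/n}$ simultaneously for all $S$ and $T$. $\square$

We will also use three elementary properties of $\psi$:

- $\psi_U(S,T)=0$ unless $|S|\equiv|T|\pmod 2$.
- $\sum_T\psi_U(S,T)^2\le1$, by Bessel's inequality.
- Multiplying the columns of $U$ by signs $e$ multiplies $\psi_U(S,T)$ by $e^S$. Doing so to the rows multiplies it by $e^T$.

*Proof of Theorem A.1.*

**Step 1: Fourier expansion.** Let $\mathbb Q$ be the law under which $\mathbf U$ is Haar and $z$ is uniform and independent of it. Expectations in this proof are under $\mathbb Q$. Computing the Fourier coefficients of $z$ given $\mathbf U$ shows that $d\mathbb P_+-d\mathbb P_-=2D\,d\mathbb Q$, where
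$$D=\sum_{|S_1|,\dots,|S_k|\ \mathrm{odd}}\ \prod_{i=1}^k\theta^{|S_i|}z_i^{S_i}\ \prod_{i<k}\psi_{U_i}(S_i,S_{i+1}).$$
The total variation distance equals $\|\mathbb E[D\mid Y_h,Y_\mu]\|_1$. We split $D$ into pieces. For each piece we may condition on additional variables, since this can only increase the norm.

View $1,\dots,k$ as the layers of a path, with $U_i$ on the edge from $i$ to $i+1$. Call the edges $1,3,\dots,2r-1$ *private*. Call the others *public*, and let $H$ collect their matrices. Divide the layers into three groups:

- $\mathcal O$ contains layer $1$ if $r\ge1$, and layer $k$ if $k=2r$;
- $\mathcal I=\{1,\dots,2r\}\setminus\mathcal O$;
- $\mathcal J=\{2r+1,\dots,k\}$.

A layer touches a public edge exactly when it lies outside $\mathcal O$.

For a vector $\ell=(\ell_i)_{i\notin\mathcal O}$ of odd sizes, let $D_\ell$ collect the terms with $|S_i|=\ell_i$ for $i\notin\mathcal O$. Put $L=\sum_i\ell_i$. At most $2^L$ vectors have a given sum $L$. With $S=(S_i)_{i\in\mathcal I}$ and $T=(S_i)_{i\in\mathcal J}$ of the prescribed sizes,
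$$D_\ell=\theta^L\sum_{S,T}z_{\mathcal I}^S\,z_{\mathcal J}^T\,\Pi_H(S,T)\,A_S .$$
Here $\Pi_H$ is the product of $\psi$ over the public edges. The factor $A_S$ is the product over the private edges, summed over $(S_i)_{i\in\mathcal O}$ against $\prod_{i\in\mathcal O}\theta^{|S_i|}z_i^{S_i}$.

Contracting the private edges leaves a path with $q$ nodes and $q-1$ public edges. Let $m_j\ge1$ be the smallest prescribed size in node $j$, and put $m=\sum_jm_j$ and $m_*=\min_jm_j$. Let $M$ be the sum of $\max\{\ell_i,\ell_{i+1}\}$ over the public edges $i$. Then
$$m\le L\le2M\le4L,\qquad M\ge m-m_*. \tag{3}$$
For the last inequality, fix a minimizing node, and assign every other node to its adjacent edge in the direction of that node.

**Step 2: the model specification.** Let $\bar A_S=\mathbb E[A_S\mid H,Y_h,z_{\mathcal O}]$. Condition on $H$. By Lemma A.3, the array of $\psi$ values on the $j$-th private edge is $(p,(C_1(1+p/n))^{m_j/2})$-bounded. Lemma A.4 and Parseval's identity in $z_{\mathcal O}$ give, for $r\ge1$ and every $p\ge2$,
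$$\mathbb E\|\bar A\|^2\le4^{a/p}\prod_{j\le r}\big(C_1(1+p/n)\big)^{m_j}. \tag{4}$$
For $r=0$ we simply have $\bar A=1$.

**Step 3: high levels.** Choose $\theta=1/(4\sqrt{2C_1})$. Let $s_*=\min_js_j$ and $L_0=s_*\log n$. We show that the terms with $L>L_0$ contribute $o(1)$.

Suppose first that $r\ge1$ and $s_*=1+a/n$. Repeated use of Bessel's inequality gives $\sum_T\Pi_H(S,T)^2\le1$. By Parseval's identity and (4) with $p=n$,
$$\|\mathbb E[D_\ell\mid H,Y_h,z]\|_2\le\theta^L2^{s_*}(2C_1)^{L/2}=2^{s_*}4^{-L}.$$
The sum over $L>L_0$ is at most $2^{s_*+1-L_0}=o(1)$.

Otherwise $r<k/2$ and $s_*=b$. The products $\prod_i\psi_{U_i}(S_i,S_{i+1})$ are bounded by one. They are mutually orthogonal, by the sign invariance of Haar measure. Also, by Parseval's identity, the expected squares of all conditional Fourier coefficients of $z$ given $Y_\mu$ sum to at most $2^b$. Therefore
$$\Big\|\mathbb E\Big[\sum_{L>L_0}D_\ell\ \Big|\ \mathbf U,Y_\mu\Big]\Big\|_2^2\le\theta^{2L_0}2^b=o(1).$$

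**Step 4: the task specification.** Let $\mathcal E$ be the event that all public matrices satisfy Lemma A.5. Since $\mathbb E[|D|\mid\mathbf U]\le1$, the piece $D\mathbf 1_{\mathcal E^c}$ contributes $o(1)$. The bounds of Step 3 remain valid after multiplying by $\mathbf 1_{\mathcal E}$, because they condition on $H$.

It remains to treat $D_\ell\mathbf 1_{\mathcal E}$ for $L\le L_0$. On $\mathcal E$,
$$|\Pi_H(S,T)|\le\kappa:=(CM\log n/n)^{M/2}.$$
Put $\bar z_T=\mathbb E[z_{\mathcal J}^T\mid z_{\mathcal O},z_{\mathcal I},Y_\mu]$ and $t=\sum_{i\in\mathcal J}\ell_i$. Apply (F1) and Lemma A.4 with $p=2+b/M$. For every fixed $z_{\mathcal O}$,
$$\sum_T\mathbb E\bar z_T^2\le4^M(2+b/M)^t. \tag{5}$$
If $\mathcal J$ is empty, the left side is one and we read the last factor as one.

For fixed $H$ and $z_{\mathcal O}$, define operators from coefficient vectors to $L_2(z_{\mathcal I},z_{\mathcal J})$ by
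$$V_T\lambda=\bar z_T\sum_S\lambda_S\,\Pi_H(S,T)\,z_{\mathcal I}^S,\qquad V=\sum_TV_T .$$
Independence of $\mathbf U$ and $z$ gives $\mathbb E[D_\ell\mid H,Y_h,z_{\mathcal O},z_{\mathcal I},Y_\mu]=\theta^LV\bar A$. The vector $\bar A$ does not depend on $(z_{\mathcal I},z_{\mathcal J})$. Hence the contribution $E_\ell$ of $D_\ell\mathbf 1_{\mathcal E}$ satisfies
$$E_\ell^2\le\mathbb E\big[\mathbf 1_{\mathcal E}\|V\|^2\big]\;\mathbb E\|\bar A\|^2. \tag{6}$$
The operator norm is needed here because $\bar A$ may depend on $H$.

Let $p_0=\log n$, and work on $\mathcal E$. Using $|\bar z_T|\le1$, Hölder's inequality and (F1), we get
$$\|V_T\|^2\le(\mathbb E\bar z_T^2)^{1-1/p_0}(2p_0)^L\kappa^2.$$
For $0\le y\le1$ we have $y^{1-1/p_0}\le\exp(t)(y+n^{-t})$. There are at most $n^t$ choices of $T$. Together with (3) and (5), this gives
$$\sum_T\|V_T\|^2\le(C\log n)^L\kappa^2(2+b/M)^t.$$

Every layer in $\mathcal J$ touches a public edge. Multiply the corresponding rows or columns of one such matrix by independent uniform signs $e$. This preserves the law of $H$ and the event $\mathcal E$, and it turns $V$ into $\sum_Te^TV_T$. Each $V_T$ has rank at most $n^L$, so $\|V_T\|_{S_{p_0}}\le\exp(L)\|V_T\|$. By (F3),
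$$\mathbb E\big[\mathbf 1_{\mathcal E}\|V\|^2\big]\le(C\log n)^{2L}\kappa^2(2+b/M)^t. \tag{7}$$

**Step 5: summation.** Insert (7) into (6), together with (4) at $p=2+a/M$ when $r\ge1$. Using (3) and $M\le2s_*\log n$, we obtain
$$E_\ell^2\le(C\log n)^{5M}\Big(\frac Mn\Big)^M\prod_{j\le q}\Big(2+\frac{s_j}M\Big)^{m_j}\le(C\log n)^{7M}\,\Xi,$$
where
$$\Xi=\Big(\frac Mn\Big)^{M-m}\prod_{j\le q}\Big(\frac{s_j}n\Big)^{m_j}.$$

If $M\ge m$, the first condition in (2) gives $\Xi\le(2\log n/\Lambda)^M$. If $M<m$, then $m-M\le m_*$ by (3), and both conditions in (2) give
$$\Xi\le\Big(n\prod_j\frac{s_j}n\Big)^{m_*}\prod_j\Big(\frac{s_j}n\Big)^{m_j-m_*}\le\Lambda^{-m}\le\Lambda^{-M}.$$
In both cases $E_\ell\le(C/\log n)^{M/2}\le(C/\log n)^{L/4}$. The total contribution is at most $\sum_{L\ge1}2^L(C/\log n)^{L/4}=o(1)$. $\square$

### A.3 Proof of Theorem 3.1(b)

**Construction.** Let $n=\lfloor d/(3k)\rfloor$. Partition $\mathcal X$ into $2kn$ cells of equal measure, indexed by $(i,p,e)\in[k]\times[n]\times\{\pm1\}$. For $w=(w^1,\dots,w^{k-1})\in(\mathbb R^n)^{k-1}$, define $\phi$ by
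$$\langle w,\phi(i,p,e)\rangle=(w^i+e\,U_{i-1}w^{i-1})_p ,$$
omitting the terms with $w^0$ and $w^k$. The squares of these values sum to $4\|w\|^2$. Thus $h=\sqrt{kn/2}\,\phi$ is whitened, and $\|h\|^2\le kn\le d$. This model depends only on $\mathbf U$.

The task depends only on $z$:

- On layer $1$, set $\delta=0$ and $y=z_{1,p}$.
- On layer $k$, set $\delta=0$ and $y=e\,z_{k,p}$.
- On every other layer $i$, set $\delta=-\rho\,e\,z_{i,p}$ and let $y$ be a fair sign.

**The score.** Write $Z_i=\operatorname{diag}(z_i)$, $O_1=I$ and $O_i=Z_iU_{i-1}O_{i-1}$. Put $\zeta=O_{k-1}^\top U_{k-1}^\top z_k$ and
$$\Phi=\tfrac1n\langle z_1,\zeta\rangle=\tfrac1n\,z_k^\top U_{k-1}Z_{k-1}\cdots Z_2U_1z_1 .$$
Let $P$ be the adjacency matrix of the path on $k-1$ vertices. Substituting $w^i=O_i\tilde w^i$, the squared loss becomes
$$1+\frac2{kn}\Big(\tilde w^\top\big((I-\tfrac\rho2P)\otimes I_n\big)\tilde w-\langle\xi,\tilde w\rangle\Big),\qquad\xi=\mathbf e_1\otimes z_1+\mathbf e_{k-1}\otimes\zeta,$$
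where $\mathbf e_i$ are the standard basis vectors. With $Q=(I-\frac\rho2P)^{-1}$, minimization gives
$$v^*=1-\frac{Q_{1,1}+Q_{k-1,k-1}}{2k}-\frac{Q_{1,k-1}}k\,\Phi,\qquad Q_{1,k-1}\ge(\rho/2)^{k-2}. \tag{8}$$

We have $\psi_U(\{p\},\{p'\})=\frac2\pi\arcsin(U_{p'p}/2)$, so $U_{p'p}\,\psi_U(\{p\},\{p'\})\ge U_{p'p}^2/\pi$. Expanding $\Phi$ over paths gives $\sigma\,\mathbb E_\sigma\Phi\ge\theta^k\pi^{1-k}$. With $c=\theta/(4\pi)$, it follows that
$$\mathbb E_-v^*-\mathbb E_+v^*\ge4c^k\rho^{k-2}. \tag{9}$$

**Regularity.** In the new coordinates, the gradient descent iterates are $\frac12\sum_{j<t}((\rho P/2)^j\otimes I_n)\xi$. On each layer, for fixed $e$, their predictions are therefore combinations of at most four of the vectors
$$O_iz_1,\qquad U_iO_iz_1,\qquad O_i\zeta,\qquad U_iO_i\zeta\qquad(i<k),$$
with coefficients of absolute value at most one.

Under $\mathbb P_\sigma$, the matrix $U_i$ is independent of $(z_1,\dots,z_i,U_1,\dots,U_{i-1})$. It is also independent of $(z_{i+1},\dots,z_k,U_{i+1},\dots,U_{k-1})$. Hence $U_iO_iz_1$ and $O_i\zeta$ are each uniform on the sphere of radius $\sqrt n$. Every other listed vector is a sign vector, or agrees with one of these up to coordinate signs.

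With probability $1-o(1)$, all these vectors have average fourth power at most $4$. On that event every iterate has fourth moment at most $4^5\le B$, so the pair is regular. The same description shows that the optimal predictor $f^*$ satisfies
$$\mathbb E_\sigma\mathbb E_\nu(f^*)^6\le C. \tag{10}$$

**Conclusion.** Suppose $\epsilon\le c^k\rho^{k-2}$. By (9), an $\epsilon$-accurate scheme has $\mathbb E_-\hat v-\mathbb E_+\hat v\ge2\epsilon-o(1)$. For some value of the seed, the two laws of $(Y_h,Y_\mu)$ are then at distance at least $\epsilon$. So (2) must fail for every admissible $r$. The accuracy assumption for $k$ also implies the one for every smaller order.

- Taking $r=0$ gives $\beta\ge1-1/k$.
- For even $k\ge4$, taking $r=k/2$ gives $\alpha\ge2-2/k$.
- For $k=2$, we obtain $\alpha\ge1$ by indexing. Take $n\in[d/12,d/6]$ to be a power of two, with Walsh vectors $\chi_1,\dots,\chi_n\in\{\pm1\}^n$. Encode signs $\omega_j$ as $U_1=\frac1n\sum_j\omega_j\chi_j\chi_j^\top$, and let $z_1=z_2=\chi_j$. All predictions are bounded by one, and (8) gives $v^*=(1-\omega_j)/2$. Since $\epsilon\le1/8$, any requested $\omega_j$ can be recovered from $Y_h$ and the seed with probability at least $3/4$. This requires $a=\Omega(n)$ [Kremer et al., 1999].
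- For $k=2r+1$, the smaller orders give $\alpha\ge2-1/r\ge1$. This is the required constraint when $\beta\ge1$. If $\beta<1$ and $r\alpha+\beta<2r$, then $\alpha<2$ and $\prod_js_j\le n^{r(\alpha-1)+\beta+o(1)}$. Since $q-1=r$, condition (2) holds, which is a contradiction.

Thus $(\alpha,\beta)\in\mathcal R_k$. $\square$

### A.4 Proof of Corollary 3.2

For (a), put $k=\lceil\gamma\rceil+1$. Then $k-2<\gamma<k-1$, so both conditions of Theorem 3.1 hold for small $\rho$.

For (b), Theorem 3.1(a) applies with $k=\lceil\gamma\rceil+3\le5\gamma$, and $(2-2/k,\,1-1/k)\in\mathcal R_k$. In the other direction, $c^k\rho^{k-2}\ge\rho^{C'k}$ with $C'=1+\log_2(1/c)$. If $\gamma\ge2C'$, apply Theorem 3.1(b) with the largest even $k\le\gamma/C'$. Otherwise $\alpha,\beta\ge0$ suffices. $\square$

### A.5 Proof of Theorem 3.3

**Upper bound.** Draw $N=\lceil CR^2d/\epsilon^2\rceil$ public anchors. The model reports its features at the anchors to precision $1/d$. The task reports one conditionally sampled label per anchor. Output the minimum empirical loss over $\|w\|\le R$.

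By symmetrization and contraction, the expected uniform deviation is $O(R\sqrt{d/N})$. Rounding adds at most $R/\sqrt d$. Hence $(2,1)\in\mathcal R_{\log}(\epsilon)$.

**Lower bound.** We simulate covariate shift through the curvature of the loss. Start from the instance of Section A.3 with $\rho=1/2$, and split each cell $x$ into equal halves $(x,\pm)$. The new model has whitened features $(\sqrt{2kn}\,\mathbf e_x,\pm h(x))$. Its dimension and squared norm are at most $3kn\le d$. Its predictors have the form $t(x)\pm f(x)$, where $t$ is any function of the cell and $f$ is in the span of $h$. The norm constraint reads $\|t\|_2^2+\|f\|_2^2\le R^2$.

Choose $p(x)\le1/2$ with $p(1-p)=(1+\delta)/6$. Then $p$ takes at most three values, $p>0.09$, and $t_0=\log(p/(1-p))$ satisfies $|t_0|\le2.3$. For $0<\eta\le1/2$, the new task has input law $\nu$ and
$$\Pr(y=1\mid x,\pm)=p(x)\pm\eta g(x)/6 .$$
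Its loss is $\mathbb E_\nu[J_p(t,f)-\eta gf/6]$, where
$$J_p(t,f)=\tfrac12\log(1+e^{t+f})+\tfrac12\log(1+e^{t-f})-pt.$$

Let $\varphi_p(f)=\min_tJ_p(t,f)$. Both $\varphi_p$ and $J_p(t_0,\cdot)$ are smooth, even, convex and 1-Lipschitz. They agree at zero, and both have second derivative $(1+\delta)/6$ there. So for all real $f$, both differ from $\varphi_p(0)+(1+\delta)f^2/12$ by at most $Cf^4$. Likewise,
$$|\varphi_p'(f)-(1+\delta)f/6|\le C|f|^3. \tag{11}$$

We claim that
$$\Big|v^*_{\log}-\mathbb E_\nu\varphi_p(0)-\frac{\eta^2}{12}(v^*-1)\Big|\le CR\,\eta^3\big(1+\mathbb E_\nu(f^*)^6\big). \tag{12}$$
For the upper estimate, evaluate the loss at $(t_0,\eta f^*)$. This point is feasible because $\|f^*\|_2^2\le5$ and $R\ge3$.

For the lower estimate, minimize freely over $t$, and bound $\varphi_p$ below by its tangent at $\eta f^*$. The normal equations say that $(1+\delta)f^*-g$ is orthogonal to the span of $h$. By (11) and Cauchy–Schwarz, the linear term is therefore at least $-CR\eta^3\|(f^*)^3\|_2$ for every feasible $f$. This proves (12).

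The number $\mathbb E_\nu\varphi_p(0)$ does not depend on $z$, since the values $\delta=\pm1/2$ occur in pairs. By (9), (10) and (12), for an absolute $C_2\ge1$,
$$\mathbb E_-v^*_{\log}-\mathbb E_+v^*_{\log}\ge\eta^2(c/2)^k/12-C_2R\eta^3.$$
Take $\eta=(c/2)^k/(24C_2R)$. The gap is then at least $4c_R^k$ for a suitable $c_R>0$. As in Section A.3, Theorem A.1 with $r=0$ and with $r=k/2$ gives $\beta\ge1-1/k$ and $\alpha\ge2-2/k$. $\square$

## B Analysis of Algorithm 1

This section proves Theorem 3.1(a).

**Sample sizes.** Take $N_i=\lceil Kd^{\beta_i}\rceil$, where $K\ge B$ is a constant, $\beta_i\in[0,1]$ and $\sum_i\beta_i=k-1$. Every nonempty $I\subseteq[k]$ then satisfies
$$\prod_{i\in I}N_i\ge K^{|I|}d^{|I|-1}. \tag{13}$$

For even $k$, choose $\beta_i=1-1/k$. The length exponents are $(2-2/k,\,1-1/k)$.

For $k=2r+1$, fix $\beta\in[1-1/k,1]$. Choose $\beta_i=\beta$ for odd $i$ and $\beta_i=\beta'$ for even $i$, where $(r+1)\beta+r\beta'=2r$. Then $0\le\beta'\le\beta$. The exponents are $\alpha=\beta+\beta'$ and $\beta$, and they satisfy $r\alpha+\beta=2r$.

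These choices give all minimal points of $\mathcal R_k$.

**Variance.** Ignore rounding for now. Fix $2\le j\le k$ and $I=\{i_1<\dots<i_t\}\subseteq[j]$. Integrating out the other variables gives
$$|\mathbb E[F_j\mid X_I]|\le|f_L(X_{i_1})|\,|f_R(X_{i_t})|\prod_{l<t}\big|h(X_{i_l})^\top\Delta^{i_{l+1}-i_l-1}h(X_{i_{l+1}})\big| .$$
Each of $f_L$ and $f_R$ is either $g$ or a function $\langle\Delta^e\mathbf m,h\rangle$ with $e\ge0$. Since $(-\Delta)^e\mathbf m=w_{e+1}-w_e$, regularity gives $\|f_L\|_4,\|f_R\|_4\le2B^{1/4}$.

The kernel $(h(x)^\top\Delta^eh(x'))^2$ is symmetric and nonnegative. Its row integrals are $\|\Delta^eh(x)\|^2\le Bd$. By Schur's test, its operator norm on $L_2(\nu)$ is at most $Bd$. Therefore
$$\mathbb E\big[\mathbb E[F_j\mid X_I]^2\big]\le\|f_L^2\|_2\,(Bd)^{t-1}\,\|f_R^2\|_2\le16B^td^{t-1}.$$
The Hoeffding decomposition and (13) now give
$$\operatorname{Var}(\hat\tau_j)\le\sum_{\emptyset\ne I\subseteq[j]}\frac{16B^{|I|}d^{|I|-1}}{\prod_{i\in I}N_i}\le\frac{2^{k+4}B}K .$$

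**Total error.** Each $\hat\tau_j$ is unbiased. Choose $K=K(k,B,\epsilon)$ so that their standard deviations sum to at most $\epsilon/12$. By (1), truncating the series costs at most
$$\frac54\cdot\frac{\rho^{k-1}}{1-\rho}\le\frac52\rho^{k-1}\le\frac{5\epsilon}6 .$$
Kernel entries are bounded by $Bd$, and task entries by $3/2$. Precision $d^{-2k}$ therefore takes $O(\log d)$ bits per entry and changes the score by $o(1)$. Clipping cannot increase the error. The scheme is $\epsilon$-accurate for all large $d$. $\square$
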